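\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}

\title{Error-Tolerant Verification of Classification\\ in Inverse-Ackermann Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study error-tolerant protocols for the multi-party classification problem of Dong, Hartline, and Vijayaraghavan (2022), in which a requesting party must receive every responsive document and should see few nonresponsive ones. For a class of Leave-One-Out dimension $k$, Bhandari and Shan (2025) verify a correct labeling in one round with $k$ nonresponsive disclosures. If the labeling misses $E\ge 1$ documents, their protocol makes $O(kE)$ disclosures and can take $E+1$ rounds of review and adjudication.

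We show that $O(k+\sqrt{kE})$ expected disclosures and $O(\alpha(E))$ rounds suffice for every class, where $\alpha$ is the inverse Ackermann function and $E$ is not known in advance. In particular, correcting $k$ errors requires only a constant factor more disclosure than verifying a correct labeling. The inverse Ackermann function is necessary, even for randomized protocols that are promised $E\le k$. More generally, we achieve disclosure $O(sk(1+E/k)^{1/s})$ in $O(s+\alpha(E))$ rounds, and neither term in the number of rounds can be removed. We also give an optimal two-round protocol, determine the round complexity of every hypothesis class, and extend the protocols to the nonrealizable setting. The main tool is a stability lemma: every class has a set of $O(k)$ critical points that loses little of its power when a few of them turn out to be mislabeled.
\end{abstract}

\section{Introduction}

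In legal discovery, a defendant (Alice) must give a plaintiff (Bob) the documents that are responsive to his request. Bob wants evidence that nothing was left out, and Alice wants to keep her other documents private. \citet{DHV22} formalized this conflict as a classification problem with a trusted third party. \citet{BS25} showed that, for an arbitrary class of classifiers, the cost of verifying a correct labeling is governed by the Leave-One-Out dimension $k$ of the class. A single batch of $k$ nonresponsive documents suffices, and $k-1$ can be necessary.

Labelings of large collections are rarely correct, even when the reviewers act in good faith \citep{GC12}. A usable protocol must therefore repair a labeling as well as check it. Repair has two costs. One is the additional disclosure. The other is interaction: each further production has to be reviewed by Bob, and the disputes that it raises have to be heard by the court. This leads to the question that we address:
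\emph{How much disclosure, and how many rounds, does it take to correct a labeling with an unknown number of errors?}

Existing protocols are expensive in at least one of these respects. After detecting an error, the protocol of \citet{DHV22} releases every document that could still be responsive, which may be the whole collection. The error-tolerant protocol of \citet[Theorem~4.1]{BS25} repeats verification until it succeeds. With $E$ errors, it can pay for verification $E+1$ times, in both disclosure and rounds. A recent algorithm of \citet{DPR26} finds all responsive documents among $n$ with $O(k\log n)$ disclosures, but it inspects one document per round.

In this work, we show that both costs can be made small at once. First, the first $k$ errors increase the disclosure bound by only a constant factor, and later errors increase it sublinearly. Second, this can be achieved in a number of rounds that grows like the inverse Ackermann function of $E$. Third, no protocol can do so in asymptotically fewer rounds.

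\subsection{Model}

We use the model of \citet{DHV22} and \citet{BS25}, and we count rounds explicitly. Alice holds a set $X$ of $n$ documents, of which those in $X^+\subseteq X$ are responsive. We identify a classifier with the set of documents that it labels positive, so a hypothesis class is a family $\calH\subseteq 2^X$. The instance is \emph{realizable} if $X^+\in\calH$.

Alice gives $X$ to the trusted party, Trent, and reports a set $X_A^+$ as responsive. Her report has
\[
E=|X^+\setminus X_A^+| \text{ missed documents}\qquad\text{and}\qquad F=|X_A^+\setminus X^+| \text{ extra documents}.
\]
Trent knows $\calH$, but he does not know $E$ and cannot label documents. In each \emph{round}, he sends a batch of documents to Bob, who labels them. The court then determines the true label wherever Bob disagrees with Alice's report. A batch may depend on earlier rounds and on Trent's coins. The instance and the report are fixed before the coins are tossed.

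\begin{definition}[Recall and Nonresponsive Disclosure]
The \emph{recall} of a protocol is the fraction of $X^+$ that reaches Bob when he labels faithfully. Its \emph{nonresponsive disclosure} is the number of documents of $X\setminus X^+$ that reach Bob.
\end{definition}

Guarantees on recall and on rounds must hold for every outcome of the coins, while disclosure is measured in expectation. Our upper bounds on disclosure and rounds hold however Bob behaves. Our lower bounds hold even when he is faithful. Our protocols send Bob all of $X_A^+$, which adds $F$ to the disclosure, and we omit this term in the introduction.

\subsection{Our Results}

Our bounds depend on the class only through the following quantity.

\begin{definition}[Leave-One-Out dimension; \citealp{BS25}]
The Leave-One-Out dimension of $\calH$ is the maximum size of a set $I\subseteq X$ such that every $y\in I$ satisfies $h\cap I=\{y\}$ for some $h\in\calH$.
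\end{definition}

Throughout, $k$ is an upper bound on this dimension, with $1\le k\le n$. We use the following version of the Ackermann hierarchy, in which a superscript in parentheses denotes iteration:
\[
A_0(x)=x+1,\qquad A_{t+1}(x)=A_t^{(x+1)}(x+1),\qquad \alpha(x)=\min\{t\ge1: A_t(1)>x\}.
\]
The value $A_t(x)$ increases in both $t$ and $x$, and $A_t(x+1)\le A_{t+1}(x)$. For $x\le 10^{13}$ we have $\alpha(x)\le 3$.

\medskip
\textbf{Error-Tolerant Protocol.}
For every class and every integer $s\ge2$, we give a truthful protocol with recall $1$ on realizable instances, disclosure $O(sk(1+E/k)^{1/s})$, and $O(s+\alpha(E))$ rounds. All constants are absolute. Already for $s=2$, the disclosure is $O(k+\sqrt{kE})=O(k+E)$. See Theorem~\ref{thm:main} and Table~\ref{tab:results}. If only two rounds are available, we achieve disclosure $O(E+k\log(2n/k))$; see Theorem~\ref{thm:two}.

These protocols are obtained through the minimax theorem, and we do not claim that they are computationally efficient. A polynomial-time variant, which uses the realizability oracle of \citet{BS25}, has the same number of rounds and disclosure $O(sk(1+E)^{1/s})$.

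\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Protocol} & \textbf{Nonresponsive disclosure} & \textbf{Rounds}\\
\hline
\citet{BS25} & $O(k(1+E))$ & $E+1$\\
\citet{DPR26} & $O(k\log n)$ & $n$\\
\hline
Theorem~\ref{thm:main} with $s=2$ & $O(k+\sqrt{kE})$ & $O(\alpha(E))$\\
Theorem~\ref{thm:main} & $O(sk(1+E/k)^{1/s})$ & $O(s+\alpha(E))$\\
Corollary~\ref{cor:variants} & $O(k\log(2+E/k))$ & $O(\log(2+E))$\\
Theorem~\ref{thm:two} & $O(E+k\log(2n/k))$ & $2$\\
\hline
\end{tabular}
\caption{Protocols with recall $1$ for realizable instances. The first two are deterministic.}
\label{tab:results}
\end{table}

\textbf{Lower Bounds.}
For thresholds on a line, any protocol whose disclosure is bounded by a primitive recursive function of $E$ needs $\Omega(\alpha(E))$ rounds. Knowing $E$ does not remove this phenomenon: under the promise $E\le k$, disclosure $O(k)$ requires $\Omega(\alpha(k))$ rounds. We also show that the term $s$ in the number of rounds is necessary, as is the logarithm in the two-round bound. See Theorem~\ref{thm:lower}.

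\textbf{Round Complexity of Every Class.}
If disclosure must be linear in $1+E$, then each class falls into one of three cases. Either two rounds suffice, or the optimal number of rounds is $\Theta(\alpha(E))$, or no protocol exists. See Theorem~\ref{thm:trichotomy}.

\textbf{Nonrealizable Setting.}
The upper bounds hold when the best classifier makes $L$ errors, with $k$ replaced by the robust Leave-One-Out dimension and with the same recall as in \citet{BS25}. See Theorem~\ref{thm:robust}.

\subsection{Related Work}

The closest work is that of \citet{BS25}. \citet{DHSV24} gave protocols for nonrealizable instances, with guarantees for one-dimensional linear classifiers. Learning in which only negative labels are charged was introduced by \citet{SSS13} under the name of auditing. The Leave-One-Out dimension is, up to an additive one, the star number centered at the empty set \citep{HY15,Han24}. The bound of \citet{DPR26} is stated in terms of this number, for self-directed apple tasting. The general algorithms in these learning models are sequential.

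Several of our tools are standard. Skipping documents whose labels are implied by known negatives is the closure algorithm \citep{HSW90}, and is a one-sided form of the leak operator of \citet{DHV22}. Lemma~\ref{lem:sampling} is a version of the sampling lemma of randomized optimization \citep{Cla95,KKT95,GW01}. Removing generating sets layer by layer is the idea behind sparse connectivity certificates \citep{NI92}. The isolation argument in Lemma~\ref{lem:torank} is in the spirit of \citet{CS89}. Ackermann-type recursions are familiar from range queries \citep{AS87} and from unbounded search \citep{BY76,RS91}. The main new ingredient is Lemma~\ref{lem:stable}, which lets such a recursion run on an arbitrary class without paying $k$ at each of its steps.

\section{Error-Tolerant Protocol}

In this section, we prove our main theorem. We state it for arbitrary true labels, since this form also gives the nonrealizable result.

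\begin{theorem}\label{thm:main}
Let $\calH$ have Leave-One-Out dimension at most $k$, and let $s\ge 2$ be an integer. For every set $X^+\subseteq X$ and every report, Algorithm~\ref{alg:protocol} has the following properties.
\begin{enumerate}
\item \textbf{(Recall)} A faithful Bob receives every document of every $h\in\calH$ with $h\subseteq X^+$. In particular, the recall is $1$ on realizable instances.
\item \textbf{(Nonresponsive Disclosure)} The expected disclosure is at most $F+O\bigl(sk(1+E/k)^{1/s}\bigr)$.
\item \textbf{(Rounds)} There are at most $4\alpha(E)+9s+4$ rounds.
\item \textbf{(Truthfulness)} A correct report leads to one round and at most $k$ nonresponsive disclosures. If the instance is realizable and Bob is faithful, every other report discloses a superset of the same documents.
\end{enumerate}
\end{theorem}

\subsection{Closure, Rank, and Schedules}\label{sec:prelim}

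Let $U$ be the set of documents outside $X_A^+$ that belong to at least one classifier. We replace each classifier by its intersection with $U$, which does not increase the dimension. Let $T=X^+\cap U$, so that $|T|\le E$.

For $C\subseteq U$, define the \emph{closure}
\[
\cl(C)=U\setminus\bigcup\{h\in\calH: h\cap C=\varnothing\}.
\]
A classifier avoids $C$ if and only if it avoids $\cl(C)$. Hence $C\subseteq\cl(C)$, and $C'\subseteq \cl(C)$ implies $\cl(C')\subseteq\cl(C)$.

A set $I$ is \emph{independent over} $C$ if each $y\in I$ has a \emph{witness} $h\in\calH$ with $h\cap I=\{y\}$ and $h\cap C=\varnothing$. The \emph{rank} $\rk(Y\mid C)$ is the maximum size of a subset of $Y$ that is independent over $C$. It is the Leave-One-Out dimension that remains on $Y$ once $C$ is known to be negative. It is at most $k$, nondecreasing in $Y$, and nonincreasing in $C$.

\begin{lemma}[Sampling]\label{lem:sampling}
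Fix $Y,C\subseteq U$.
\begin{enumerate}
\item For any sequence $y_1,\dots,y_m\in Y$, at most $\rk(Y\mid C)$ indices $i$ satisfy $y_i\notin\cl(C\cup\{y_j:j\ne i\})$.
\item If $R$ contains each element of $Y$ independently with probability $p>0$, then $\Ex\,|Y\setminus\cl(C\cup R)|\le \rk(Y\mid C)/p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The elements counted in the first part are distinct and form a set that is independent over $C$. For the second part, the event $y\notin\cl(C\cup(R\setminus\{y\}))$ is independent of the event $y\in R$. Therefore
\[
p\cdot\Ex\,|Y\setminus\cl(C\cup R)|\le\sum_{y\in Y}\Pr\bigl[y\in R,\ y\notin\cl(C\cup(R\setminus\{y\}))\bigr]\le\rk(Y\mid C),
\]
where the last step uses the first part.
\end{proof}

\textbf{Layers.}
Let $K_1$ be an inclusion-minimal subset of $U$ whose closure contains $U$, chosen by a fixed rule. It plays the role of the critical points of \citet{BS25}. In general, let $K_j$ be a minimal subset of $U\setminus(K_1\cup\dots\cup K_{j-1})$ whose closure contains that set. These \emph{layers} partition $U$, and are empty once $U$ is exhausted. Minimality and Lemma~\ref{lem:sampling} give $|K_j|\le k$. The closure of a layer contains all later layers. The layers of any subset of $U$ are defined in the same way.

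\textbf{Schedules.}
A \emph{schedule} is a sequence of sets $B_1,B_2,\ldots\subseteq U$ chosen before the first round. We say that the documents of $B_t$ are \emph{offered} in round $t$. Trent maintains the set $C$ of disclosed documents of $U$ that have been recorded as negative. In round $t$, he sends the documents of $B_t\setminus\cl(C)$ that he has not yet sent. He stops when every document of $U$ has been sent or lies in $\cl(C)$.

A disclosed document of $U\setminus T$ is recorded as negative whatever Bob says, because Alice and the court both label it negative. So at the start of round $t$,
\begin{equation}\label{eq:invariant}
\cl(C)\supseteq\cl\bigl((B_1\cup\dots\cup B_{t-1})\setminus T\bigr).
\end{equation}
The \emph{cost} of a set offered in round $t$ is the number of its documents that lie outside both $T$ and the right side of~\eqref{eq:invariant}. If the batches are unions of offered sets, the total cost of those sets bounds the nonresponsive disclosure within $U$, for every behavior of Bob.

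\textbf{Ramps.}
A \emph{ramp} for a set $Q$, with ratio $b\ge1$ and length $\ell$, offers independent random sets $Q_0,\dots,Q_\ell$ in consecutive rounds. The set $Q_j$ contains each document of $Q$ independently with probability $b^{j-\ell}$, so $Q_\ell=Q$.

\begin{lemma}\label{lem:ramp}
If a fixed set $S$ is offered before the ramp begins, the expected total cost of the ramp is at most $|Q|\,b^{-\ell}+\ell b\cdot\rk(Q\mid S\setminus T)$.
\end{lemma}

\begin{proof}
The first term is $\Ex|Q_0|$. By Lemma~\ref{lem:sampling}, in expectation at most $b^{\ell-j}\rk(Q\mid S\setminus T)$ documents of $Q\setminus T$ lie outside $\cl((S\cup Q_j)\setminus T)$. Each of them enters $Q_{j+1}$ with probability $b^{j+1-\ell}$.
\end{proof}

\subsection{Stable Critical Points}

By Lemma~\ref{lem:ramp}, a large set can be processed cheaply once its rank is small. Critical points reduce the rank to zero if they are all negative, but one error can undo this. For example, if the classifiers are $\{z\},\{z,x_1\},\dots,\{z,x_k\}$, then the first layer is $\{z\}$. If $z$ turns out to be responsive, the rank is still $k$. The next lemma gives a substitute for critical points that tolerates errors, after a bounded number of documents are set aside.

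\begin{lemma}[Stable Critical Points]\label{lem:stable}
Let $Y\subseteq U$, and let $m$ be a power of two. There is a distribution over pairs $(Z,S)$ of subsets of $Y$, with $|Z|\le 2km^4$ and $|S|\le 24k$, such that for every $T\subseteq U$ with $|T|\le km$,
\[
\Ex\,\rk(Y\setminus Z\mid S\setminus T)\le k/m .
\]
\end{lemma}

It is essential that the size of $S$ does not depend on $m$. The proof, given in Appendix~\ref{apx:stable}, alternates between two facts. If the rank is $\rho$, then $O(\rho)$ further documents put each individual document in the closure with probability $5/6$. If each document is in the closure with probability $5/6$, then the rank has halved. The numbers of documents added form a geometric series.

We apply the lemma at a sequence of rapidly growing scales. Once the set $S$ of one scale has been offered, the rank is small enough that we can afford the sets of many later scales simultaneously. The following tree specifies the order.

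\begin{lemma}\label{lem:tree}
There is a tree on $\{0,1,2,\dots\}$, rooted at $0$, in which each node $i$ has depth at most $2\alpha(i)$ and has at most $i+2$ children, all larger than $i$.
\end{lemma}

\begin{proof}
We first build a tree on the integer interval $[x,A_t(x))$, with root $x$ and height at most $t$, in which each node $i$ has at most $i+1$ children, all larger than $i$. For $t=0$ it is a single node. The interval $[x+1,A_{t+1}(x))$ is a union of $x+1$ consecutive intervals of the form $[y,A_t(y))$. Making their roots children of $x$ gives the tree for $t+1$.

Now put $a_0=0$ and $a_{t+1}=A_t(a_t)$. Take the above tree on each interval $[a_t,a_{t+1})$, and make $a_{t+1}$ an additional child of $a_t$. Every node $i<a_{t+1}$ has depth at most $2t$. Finally, $a_{t+1}\ge A_t(1)$ for $t\ge1$, so $i<a_{\alpha(i)+1}$.
\end{proof}

\subsection{Protocol for General Hypothesis Class}

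For $i\ge0$, set
\[
m_i=2^{2^i},\qquad b_i=\max\{2,\,m_i^{1/s}\},\qquad \ell_i=9\min\{2^i,s\}.
\]
Then $m_{i+1}=m_i^2$ and $b_i^{\ell_i}=m_i^9$. Algorithm~\ref{alg:schedule} draws the schedule, and Algorithm~\ref{alg:protocol} runs it. Only finitely many scales contribute, since $Y_{i+1}$ is empty once $m_i\ge n$.

\begin{algorithm}[ht]
\caption{Error-Tolerant Protocol for Hypothesis Class $\calH$}
\label{alg:protocol}
\DontPrintSemicolon
Trent receives $X$ and $X_A^+$ from Alice\;
Trent draws a schedule with Algorithm~\ref{alg:schedule} and runs it, adding $X_A^+$ to the first batch\;
Trent forms the corrected report, which consists of all documents recorded as positive\;
Trent sends the first layer of the corrected report, unless Bob already has it\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{Drawing the Schedule}
\label{alg:schedule}
\DontPrintSemicolon
Compute the layers $K_1,K_2,\dots$ of $U$, and set $Y_0=U$\;
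\For{$i=0,1,2,\dots$}{
  Set $Y=Y_i\setminus(K_1\cup\dots\cup K_{m_i})$\;
  Draw $(Z,S_i)$ from Lemma~\ref{lem:stable}, applied to $Y$ and $m_i$\;
  Set $Y_{i+1}=Y\setminus Z$ and $Z_i=Y_i\setminus Y_{i+1}$\;
}
Offer $K_1$ in round $1$, and offer $Z_0\cup S_0$ in round $2$\;
\For{each node $i$ of the tree in Lemma~\ref{lem:tree}, with depth $d_i$}{
  In round $2d_i+3$, start a ramp for $\bigcup_{j\text{ child of }i}S_j$ with ratio $(i+2)^3$ and length $1$\;
  In round $2d_i+3$, start a ramp for $Z_{i+1}$ with ratio $b_i$ and length $\ell_i$\;
}
Let $B_t$ be the union of the sets offered in round $t$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Rounds:}
Let $i^*$ be the least index with $m_{i^*}>E$. Every $i<i^*$ satisfies $i\le E$, so $d_i\le2\alpha(E)$. Hence $Z_0,\dots,Z_{i^*}$ have all been offered by round $4\alpha(E)+9s+3$. Their union contains $K_1,\dots,K_{E+1}$. One of these $E+1$ disjoint layers avoids $T$. By~\eqref{eq:invariant}, all layers after it now lie in $\cl(C)$. Every other document of $U$ has been offered, so it has been sent or lies in $\cl(C)$. The schedule therefore stops. The last step of Algorithm~\ref{alg:protocol} adds at most one round.

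\textbf{Recall:}
If Bob is faithful, then $C\cap X^+=\varnothing$ throughout. A classifier $h\subseteq X^+$ avoids $C$, and so it avoids $\cl(C)$. When the schedule stops, all its documents in $U$ have been sent. Its other documents are in $X_A^+$.

\textbf{Nonresponsive Disclosure:}
Put $u=1+E/k$ and $\rho_i=\Ex\,\rk(Y_{i+1}\mid S_i\setminus T)$. Applying Lemma~\ref{lem:stable} conditionally on the earlier scales gives
\begin{equation}\label{eq:rho}
\rho_i\le k\ \text{ for all }i,\qquad \rho_i\le k/m_i\ \text{ if } m_i\ge u.
\end{equation}
Also, $|Z_i|\le km_i+2km_i^4\le3km_i^4$. Thus the first two rounds and the last step of Algorithm~\ref{alg:protocol} disclose at most $F+O(k)$ nonresponsive documents.

The whole of $S_i$ is offered in round $2d_i+2$, before the two ramps of node $i$ begin. Both ramps are for subsets of $Y_{i+1}$, because $S_j\subseteq Y_j\subseteq Y_{i+1}$ for $j>i$. These subsets have sizes at most $24k(i+2)$ and $3km_i^8$. We apply Lemma~\ref{lem:ramp} conditionally on all the sets $Z_j$ and $S_j$, and then take expectations. The expected cost of all ramps is at most
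\begin{equation}\label{eq:total}
\sum_{i\ge0}\left(\frac{24k}{(i+2)^2}+\frac{3k}{m_i}\right)+\sum_{i\ge0}(i+2)^3\rho_i+\sum_{i\ge0}\ell_ib_i\rho_i .
\end{equation}
The first sum is $O(k)$. By~\eqref{eq:rho},
\begin{equation}\label{eq:log}
\sum_{i\ge0}2^i\rho_i\le k\sum_{i:\,m_i<u}2^i+k\sum_{i\ge0}\frac{2^i}{m_i}=O(k(1+\ln u)).
\end{equation}
Since $(i+2)^3=O(2^i)$ and $1+\ln u\le su^{1/s}$, the second sum in~\eqref{eq:total} is $O(sku^{1/s})$.

We split the third sum into three parts. The indices with $2^i\le s$ have $\ell_ib_i=18\cdot2^i$, and they contribute at most $36sk$. For all other indices, $\ell_i=9s$, $b_i=m_i^{1/s}>2$, and $b_{i+1}=b_i^2\ge2b_i$. Those with $m_i<u$ therefore contribute at most $18sk\,u^{1/s}$. Those with $m_i\ge u$ contribute at most $9sk\sum_i m_i^{1/s-1}$, which is $O(sk)$ because $s\ge2$.

\textbf{Truthfulness:}
If the report is correct, then $K_1$ is recorded as negative and the schedule stops after one round. The corrected report equals the original one, so exactly $X^+\cup K_1$ is disclosed. Now suppose that the instance is realizable and Bob is faithful. Under any report, Bob receives all of $X^+$, and the corrected report is $X^+$. The last step then ensures that he also receives the first layer of the correct report.
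\end{proof}

The same proof gives two variants.

\begin{corollary}\label{cor:variants}
There are protocols with the recall and truthfulness properties of Theorem~\ref{thm:main} and with the following guarantees.
\begin{enumerate}
\item \textbf{(Logarithmic Disclosure)} The expected disclosure is $F+O(k\log(2+E/k))$, and there are $O(\log(2+E))$ rounds.
\item \textbf{(Efficiency)} The expected disclosure is $F+O(sk(1+E)^{1/s})$, and there are at most $4\alpha(E)+9s+4$ rounds. Trent runs in polynomial time, given an oracle that decides whether a labeled set of documents is realizable.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, take $b_i=2$ and $\ell_i=9\cdot 2^i$ for all $i$. Then~\eqref{eq:log} bounds both the second and the third sum in~\eqref{eq:total}. The ramps of the nodes $i<i^*$ have length at most $9\log_2E$.

For the second part, replace the pair from Lemma~\ref{lem:stable} as follows. Let $Z$ be the union of the first $m^2$ layers of $Y$, and let $S$ be one of these layers, chosen uniformly. If $|T|\le m$, then $S$ avoids $T$ with probability at least $1-1/m$, and in that case $\rk(Y\setminus Z\mid S\setminus T)=0$. So~\eqref{eq:rho} holds with $u=1+E$, and the rest of the proof is unchanged. Testing $y\in\cl(C)$ takes one oracle call. A layer is computed by repeatedly deleting a document that lies in the closure of the others.
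\end{proof}

\subsection{Two Rounds}

With two rounds, Trent sends one test batch and then everything that it fails to rule out. This is the shape of the protocol of \citet{DHV22}. A suitable test batch makes the second batch proportional to $k+E$.

\begin{theorem}\label{thm:two}
For every class of Leave-One-Out dimension at most $k$, there is a two-round protocol with the recall property of Theorem~\ref{thm:main} and with expected nonresponsive disclosure at most
\[
F+4E+k+11k\lceil\log_2(n/k)\rceil .
\]
\end{theorem}

The proof is in Appendix~\ref{apx:two}.

\section{Lower Bounds}

In this section, we show that the above numbers of rounds are necessary. A \emph{chain} of length $N$ consists of documents $1,\dots,N$, with the prefixes $\{1,\dots,j\}$ for $0\le j\le N$ as classifiers. We call $j$ the \emph{threshold}. The class of \emph{$k$ chains} has $k$ disjoint chains, each with its own threshold. Its Leave-One-Out dimension is $k$.

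\begin{theorem}\label{thm:lower}
Suppose that Alice reports $X_A^+=\varnothing$. Consider a randomized protocol that has recall $1$ and uses at most $r$ rounds on the realizable instances described below.
\begin{enumerate}
\item \textbf{(Unknown Errors)} Let $g\ge1$ be a nondecreasing primitive recursive function. If the expected disclosure on a chain of length $n$ is at most $g(E)$ for all $E\le n$, then $r\ge\alpha(n)/2-O_g(1)$.
\item \textbf{(Promised Errors)} Consider only the instances with $E\le k$, on $k$ chains of length $\lfloor k/2\rfloor$. If the expected disclosure on each of them is at most $ck$, then $r\ge\alpha(k)/2-O_c(1)$.
\item \textbf{(Trade-off)} On $k$ chains of length $N$, where $E\le kN$, some instance has expected disclosure at least $kr\bigl((N+1)^{1/r}/e-1\bigr)$.
\item \textbf{(Two Rounds)} If $r=2$ and the expected disclosure on $k$ chains of length $N$ is always at most $cE+D$, then $D\ge\frac k3\lfloor\log_{2c+3}N\rfloor$.
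\end{enumerate}
In parts 2 and 4, $c$ is any positive integer.
\end{theorem}

Part 3 shows that the term $s$ in Theorem~\ref{thm:main} is needed whenever $s\le\ln(N+1)$. Indeed, if $r=s/a$ with $a\ge2$, its bound is at least $\frac{e^{a-2}}{2a}\,sk(N+1)^{1/s}$. So disclosure $O(sk(N+1)^{1/s})$ forces $a=O(1)$.

The first two parts rest on the following lemma, which is proved in Appendix~\ref{apx:chain}.

\begin{lemma}\label{lem:chain}
For every $g$ as above, there is an integer $\tau$ with the following property. For all integers $r,c\ge1$, there are $N\le A_{\tau+2r}(c)$ and a distribution $\pi$ on $\{0,\dots,N\}$ such that every deterministic $r$-round protocol with recall $1$ on a chain of length at least $N$ satisfies
\[
\sum_j\pi(j)\,\frac{D(j)}{g(j)}\ge c,
\]
where $D(j)$ is its nonresponsive disclosure at threshold $j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
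\textbf{Unknown Errors:}
Apply Lemma~\ref{lem:chain} with $c=2$. If $n\ge N$, averaging over the coins gives a threshold $j$ with expected disclosure at least $2g(j)$, a contradiction. So $n<A_{\tau+2r}(2)\le A_{\tau+2r+1}(1)$, and $\alpha(n)\le\tau+2r+1$.

\textbf{Promised Errors:}
Apply Lemma~\ref{lem:chain} with $g(j)=j+1$ and with $c'=8c+1$ in place of $c$. Suppose that $N\le k/2$. Define $\mu(j)=\pi(j)/(4(j+1))$ for $j\ge1$, and put the remaining mass on $0$. Then $\mu$ has mean at most $1/4$. Every protocol covered by the lemma has expected disclosure at least $c'/4$ under $\mu$.

Draw the $k$ thresholds independently from $\mu$, and consider one chain. With probability at least $1/2$, the other thresholds sum to at most $k/2$. Fix such values, and fix the coins. The promise $E\le k$ now holds for every threshold of the chosen chain, so the protocol induces a deterministic $r$-round protocol with recall $1$ on that chain. Summing over the chains gives
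\[
\Ex\bigl[\text{disclosure}\cdot\mathbf 1\{E\le k\}\bigr]\ge k\cdot\tfrac12\cdot\tfrac{c'}4>ck,
\]
a contradiction. Hence $k<2A_{\tau+2r}(c')\le 2A_{\tau+2r+c'}(1)\le A_{\tau+2r+c'+1}(1)$.

\textbf{Trade-off:}
Fix the coins, and draw the thresholds uniformly and independently. Let $W_{a,t}$ be the number of nonresponsive documents of chain $a$ that are first sent in round $t$. Given the earlier rounds, these counts determine all labels of round $t$. Since the recall is $1$, the $kr$ counts determine the instance. A nonnegative integer random variable with mean $w$ has entropy at most $\ln(e(1+w))$. If $D$ is the average disclosure, subadditivity of entropy and concavity give
\[
k\ln(N+1)\le kr\ln\bigl(e(1+D/(kr))\bigr).
\]
Rearranging and averaging over the coins proves the claim.

\textbf{Two Rounds:}
Let $b=2c+3$, and let $Q$ be the first batch. The instance with $E=0$ shows that $\Ex|Q|\le D$. Take $j\ge0$ with $b^j>D/k$ and $b^{j+1}\le N$, and set every threshold to $b^j$. If $Q$ misses the interval $(b^j,b^{j+1}]$ of some chain, then raising that chain's threshold to $b^{j+1}$ is consistent with the first round. So the whole interval must be sent, which discloses $(2c+2)b^j$ nonresponsive documents.

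The expected disclosure is less than $(c+1)kb^j$. Hence, in expectation, $Q$ meets more than $k/2$ of these $k$ intervals, and there are at most $2D/k$ such indices $j$. At most $D/k$ indices $j\ge0$ satisfy $b^j\le D/k$. Therefore $\lfloor\log_bN\rfloor\le3D/k$.
\end{proof}

\subsection{Round Complexity of Every Class}

Now let $\calH$ be a class on a possibly infinite domain. We call $\calH$ \emph{correctable in $r(E)$ rounds} if the following holds for some constant $c$. For every finite collection $X$ from the domain, there is a protocol that, on realizable instances with at most $E$ missed documents, has recall $1$, expected disclosure at most $F+c(1+E)$, and at most $r(E)$ rounds. The same protocol must work for all $E$.

The \emph{threshold dimension} of $\calH$ is the supremum of those $d$ for which there are documents $x_1,\dots,x_d$ and classifiers $h_1,\dots,h_d$ such that $x_i\in h_j$ exactly when $i\le j$.

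\begin{theorem}\label{thm:trichotomy}
Every class $\calH$ satisfies exactly one of the following.
\begin{enumerate}
\item Its Leave-One-Out dimension and its threshold dimension are finite, and it is correctable in two rounds.
\item Its Leave-One-Out dimension is finite and its threshold dimension is infinite. It is correctable in $O(\alpha(E))$ rounds, and $\Omega(\alpha(E))$ rounds are necessary.
\item Its Leave-One-Out dimension is infinite, and it is not correctable in any number of rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
In the second case, $\calH$ contains chains of every length, so Theorems~\ref{thm:main} and~\ref{thm:lower} apply. The third case is the lower bound of \citet[Theorem~2.1]{BS25}. There are arbitrarily large collections on which the empty set and all singletons are realizable. On such a collection, a correct empty report forces Trent to send everything, whatever his coins.

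For the first case, we use a Ramsey argument as in \citet{LKFS22}. Restrict the classifiers to $U$. Call $j\ge 0$ \emph{occupied} if some classifier has size in $[2^j,2^{j+1})$. Take every second occupied index, and choose one classifier for each, giving $h_1,h_2,\dots$ in increasing order of size. Each $h_t$ is larger than the union of its predecessors, so it contains a document $x_t$ outside them. Color each pair $t<t'$ according to whether $x_t\in h_{t'}$. The size of a monochromatic set is bounded by one of the two dimensions. By Ramsey's theorem, the number of occupied indices is bounded by a constant that depends only on $\calH$.

In round one, Trent sends $X_A^+$, $K_1$, and $K_{2^{j+1}}$ for every occupied $j$. In round two, he offers all of $U$. A classifier that meets a layer also meets all earlier layers, so $T$ avoids $K_t$ for every $t>|T|$. Hence the first batch contains a negative layer $K_t$ with $t\le\max\{1,2E\}$. The second batch lies in the layers before it, and so has at most $2kE$ documents.
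\end{proof}

\section{Nonrealizable Setting}

\citet{BS25} define the \emph{robust Leave-One-Out dimension} with slack $L$ as the maximum size of a set $I$ in which every $y\in I$ belongs to some $h\in\calH$ with $|h\cap I|\le L+1$. Their error-tolerant protocol pays this quantity once per detected error. Our bounds carry over to this setting.

\begin{theorem}\label{thm:robust}
Let $\calH$ have robust Leave-One-Out dimension at most $k_L\ge 1$ with slack $L$, and let $s\ge2$. There is a protocol with the following properties on every instance that some classifier in $\calH$ labels with at most $L$ errors.
\begin{enumerate}
\item \textbf{(Recall)} A faithful Bob receives all but at most $L$ responsive documents.
\item \textbf{(Nonresponsive Disclosure)} The expected disclosure is $F+O\bigl(sk_L(1+E/k_L)^{1/s}\bigr)$.
\item \textbf{(Rounds)} There are at most $4\alpha(E)+9s+4$ rounds.
\end{enumerate}
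\end{theorem}

\begin{proof}
Let $\calH_L=\{h\setminus W: h\in\calH,\ |W|\le L\}$. If $(h\setminus W)\cap I=\{y\}$, then $y\in h$ and $|h\cap I|\le L+1$. So $\calH_L$ has Leave-One-Out dimension at most $k_L$, and we apply Theorem~\ref{thm:main} to it. If $h$ makes at most $L$ errors, then $h\cap X^+$ belongs to $\calH_L$, is contained in $X^+$, and omits at most $L$ responsive documents.
\end{proof}

\section{Conclusion}

Correcting a labeling is not much more expensive than verifying it. For every hypothesis class, up to $k$ missed documents can be recovered with $O(k)$ disclosures, and any number $E$ of them can be recovered with disclosure sublinear in $E$. The number of rounds that this takes grows like the inverse Ackermann function, and this growth is unavoidable.

Two questions remain open. First, our polynomial-time protocol has $1+E$ in its disclosure bound where Theorem~\ref{thm:main} has $1+E/k$. Closing this gap calls for an efficient version of Lemma~\ref{lem:stable}. Second, we do not know whether deterministic protocols can achieve disclosure $O(k+E)$ in comparably few rounds.

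\appendix

\section{Proof of Lemma~\ref{lem:stable}}\label{apx:stable}

We first treat a random set $T$ with a known distribution, and then pass to arbitrary $T$ by the minimax theorem. All games below are finite. The first lemma turns a bound on the rank into a guarantee for each individual document.

\begin{lemma}\label{lem:topoint}
Let $(S,T)$ be a random pair of subsets of $U$, with $\Pr[y\in T]\le q$ for all $y\in Y$. For every integer $\sigma\ge0$, there is a random set $R\subseteq Y$ with $|R|\le\sigma$, independent of $(S,T)$, such that for all $y\in Y$,
\[
\Pr\bigl[y\notin\cl((S\cup R)\setminus T)\bigr]\le q+\frac{\Ex\,\rk(Y\mid S\setminus T)}{\sigma+1}.
\]
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to achieve the bound when $y$ is drawn from a known distribution $\nu$ on $Y$, independently of $(S,T)$. Draw $y_0,\dots,y_\sigma$ independently from $\nu$, and take $y=y_0$ and $R=\{y_1,\dots,y_\sigma\}$. The event $y_0\in T$ has probability at most $q$.

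Condition on $(S,T)$, and apply the first part of Lemma~\ref{lem:sampling} to the samples outside $T$. At most $\rk(Y\mid S\setminus T)$ indices $i$ satisfy
\[
y_i\notin T\quad\text{and}\quad y_i\notin\cl\bigl((S\cup\{y_j:j\ne i\})\setminus T\bigr).
\]
By symmetry, the index $0$ is among them with probability at most $\rk(Y\mid S\setminus T)/(\sigma+1)$.
\end{proof}

The second lemma goes in the opposite direction.

\begin{lemma}\label{lem:torank}
Let $m\ge1$ be an integer, and let $C$ be a random set with $\Pr[y\notin\cl(C)]\le1/m$ for all $y\in Y$. If $C_1,\dots,C_m$ are independent copies of $C$, then
\[
\Ex\,\rk(Y\mid C)\le\frac em\,\Ex\,\rk(Y\mid C_1\cap\dots\cap C_m)\le\frac{ek}{m}.
\]
\end{lemma}

\begin{proof}
For each $j$, choose a largest set $I_j\subseteq Y$ that is independent over $C_j$, by a rule that depends only on $C_j$. Let
\[
J_j=I_j\cap\bigcap_{l\ne j}\cl(C_l).
\]
Given $C_j$, each element of $I_j$ belongs to $J_j$ with probability at least $(1-1/m)^{m-1}\ge1/e$. So $\Ex|J_j|\ge\Ex\,\rk(Y\mid C)/e$.

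Take $y\in J_j$, and let $h$ be its witness as an element of $I_j$. Then $h$ avoids $C_j$, so it avoids $\cl(C_j)$, which contains $J_l$ for every $l\ne j$. It follows that the sets $J_j$ are pairwise disjoint and that $h$ meets their union only in $y$. Since $h$ also avoids $C_1\cap\dots\cap C_m$, the union is independent over this intersection. Taking expectations of its size proves the lemma.
\end{proof}

We now alternate the two lemmas. The induction hypothesis is applied to a larger random set than the one in the conclusion.

\begin{lemma}\label{lem:prior}
Let $i\ge0$ be an integer, and let $T$ be a random set with $\Pr[y\in T]\le6^{-i}/2$ for all $y\in Y$. There is a fixed set $S\subseteq Y$ with
\[
|S|\le24k(1-2^{-i})\qquad\text{and}\qquad\Ex\,\rk(Y\mid S\setminus T)\le2^{-i}k .
\]
\end{lemma}

\begin{proof}
For $i=0$, take $S=\varnothing$. Let $i\ge1$, and put $\rho=2^{-(i-1)}k$. Let $T'$ be the union of six independent copies of $T$. It satisfies the hypothesis for $i-1$, so there is a set $S'\subseteq Y$ with $|S'|\le24(k-\rho)$ and
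\[
\Ex\,\rk(Y\mid S'\setminus T)\le\Ex\,\rk(Y\mid S'\setminus T')\le\rho .
\]
Apply Lemma~\ref{lem:topoint} to $(S',T)$, with $q=1/12$ and $\sigma=\lfloor12\rho\rfloor$. It gives a random set $R$, independent of $T$, such that $C=(S'\cup R)\setminus T$ satisfies $\Pr[y\notin\cl(C)]\le1/6$ for all $y\in Y$.

Take six independent copies $(R_j,T_j)$ of $(R,T)$. The intersection of the corresponding sets $C_j$ contains $S'\setminus(T_1\cup\dots\cup T_6)$, which has the distribution of $S'\setminus T'$. Lemma~\ref{lem:torank} therefore gives
\[
\Ex\,\rk\bigl(Y\mid(S'\cup R)\setminus T\bigr)\le\frac e6\,\rho\le\frac\rho2 .
\]
Since $R$ is independent of $T$, some fixed value of $R$ satisfies the same bound. For this value, set $S=S'\cup R$. Its size is at most $24k-12\rho=24k(1-2^{-i})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Write $m=2^i$. By the minimax theorem, it suffices to find a suitable pair $(Z,S)$ for each distribution over sets $T$ of size at most $km$. Let $Z$ consist of those $y\in Y$ with $\Pr[y\in T]>6^{-i}/2$. These probabilities sum to at most $km$, so $|Z|\le2\cdot6^ikm\le2km^4$. Lemma~\ref{lem:prior}, applied to $Y\setminus Z$, provides $S$.
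\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{apx:two}

\begin{proof}
Put $J=\lceil\log_2(n/k)\rceil$. We construct a random set $S\subseteq U$ with $|S|\le11kJ$ such that for every $T\subseteq U$,
\begin{equation}\label{eq:two}
\Ex\,|U\setminus\cl(S\setminus T)|-4|T|\le k .
\end{equation}
Trent then sends $X_A^+\cup S$ in the first round and offers $U$ in the second. The disclosure bound follows from~\eqref{eq:invariant} and~\eqref{eq:two}. The recall property follows as in Theorem~\ref{thm:main}.

By the minimax theorem, it suffices to prove~\eqref{eq:two} on average over a known distribution of $T$. Put $p(y)=\Pr[y\in T]$ and $V_j=\{y\in U:p(y)\le2^{-j-1}\}$. We construct random sets $S_0\subseteq S_1\subseteq\dots\subseteq S_J$, independent of $T$, with $|S_j|\le11kj$ and
\begin{equation}\label{eq:pointwise}
\Pr[y\notin\cl(S_j\setminus T)]\le2^{-j}\qquad\text{for all }y\in V_j.
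\end{equation}
Take $S_0=\varnothing$. Given $S_j$, Lemma~\ref{lem:torank} shows that $\Ex\,\rk(V_{j+1}\mid S_j\setminus T)\le ek2^{-j}$. Apply Lemma~\ref{lem:topoint} to $V_{j+1}$, with $q=2^{-j-2}$ and $\sigma=11k$, and set $S_{j+1}=S_j\cup R$. Since $e/11<1/4$, this gives~\eqref{eq:pointwise} for $j+1$.

Let $S=S_J$, and consider the probability that a document $y$ lies outside $\cl(S\setminus T)$. If $y\in V_J$, it is at most $2^{-J}\le k/n$. If $y\in V_j\setminus V_{j+1}$ with $j<J$, it is at most $2^{-j}<4p(y)$. If $y\notin V_0$, it is at most $1<4p(y)$. Summing over $y$ gives $\Ex\,|U\setminus\cl(S\setminus T)|\le k+4\,\Ex|T|$.
\end{proof}

\section{Proof of Lemma~\ref{lem:chain}}\label{apx:chain}

\begin{proof}
A deterministic protocol \emph{solves} the interval $[m,N]$ if, for every threshold $j\in[m,N]$, it sends all documents in $(m,j]$. Its \emph{loss} at $j$ is the number of documents in $(j,N]$ that it sends, divided by $g(j)$. For $m\ge0$ and $r,c\ge1$, we construct an integer $N=N_r(m,c)>m$ and a distribution on $[m,N]$ under which every $r$-round protocol that solves $[m,N]$ has expected loss at least $c$.

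For $r=1$, let $N=m+cg(m)$, and put all the mass on $m$. The only batch must contain $(m,N]$, so the loss is $c$.

To pass from $r$ to $r+1$, let $t=4cg(m)$. Define $n_0=m$ and $n_{l+1}=N_r(n_l,4c)$ for $0\le l<t$, and set $N_{r+1}(m,c)=n_t$. With probability $1/2$, choose the threshold $m$. Otherwise, choose $l$ uniformly and use the $r$-round distribution on $[n_l,n_{l+1}]$. There are two cases.
\begin{itemize}
\item The first batch meets at least $t/2$ of the intervals $(n_l,n_{l+1}]$. Then the loss at threshold $m$ is at least $2c$, and the expected loss is at least $c$.
\item The first batch misses more than $t/2$ of these intervals. If it misses $(n_l,n_{l+1}]$, its labels are the same for all thresholds in $[n_l,n_{l+1}]$. The remaining $r$ rounds then form a protocol that solves this interval, so their expected loss is at least $4c$. Such an interval is chosen with probability at least $1/4$, and the expected loss is again at least $c$.
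\end{itemize}

It remains to bound $N_r$. Every primitive recursive function is bounded by some level of the Ackermann hierarchy, so we can choose $\tau$ with $4xg(x)\le A_\tau(x)$ for all $x$. We claim that
\[
N_r(m,c)\le A_{\tau+2r}(x)\qquad\text{whenever } m,c\le x.
\]
For $r=1$, this follows from $m+cg(m)\le2xg(x)$. Suppose that it holds for $r$, and write $B=A_{\tau+2r}$ and $y=B(x)$. Then $y\ge4xg(x)\ge\max\{m,4c,t\}$. Induction on $l$ gives $n_l\le B^{(l)}(y)$. Since $x\ge1$,
\[
N_{r+1}(m,c)\le B^{(y)}(y)\le A_{\tau+2r+1}(y)\le A_{\tau+2r+1}^{(2)}(x)\le A_{\tau+2r+2}(x).
\]
This proves the claim. The lemma follows by taking $m=0$ and $x=c$.
\end{proof}

\end{document}
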